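\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{model}{Model}
\newtheorem{algo}{Algorithm}
\newtheorem{takeaway}{Take-away}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\fC}{\mathfrak{C}}
\newcommand{\ania}{\mathfrak{C}_{\mathrm{ania}}}
\newcommand{\Risk}{\mathcal{R}_K}
\newcommand{\V}{\mathcal{V}_K}
\newcommand{\B}{\mathcal{B}_K}
\newcommand{\T}{\mathsf{T}_K}
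\newcommand{\hH}{\widehat{H}}
\newcommand{\Cq}{\C_{\mathrm{q}}}
\newcommand{\Csq}{\C_{\mathrm{sq}}}
\newcommand{\Cs}{\C_{\mathrm{s}}}
\newcommand{\Crd}{\C_{\mathrm{rd}h}}
\newcommand{\Cpp}{\C_{\mathrm{PP}}}
\newcommand{\Csk}{\C_{\Phi}}
\newcommand{\ple}{\preccurlyeq}
\newcommand{\pge}{\succcurlyeq}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\Cov}{Cov}

\title{Compressed least-squares regression without H\"older regularity:\\ sharp convergence rates with applications to federated learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study averaged stochastic gradient descent with unbiased compression on least-squares regression (LSR). Under a H\"older condition on the compressor, \citet{pd} bound the excess risk after $K$ steps by a leading term of order $\Tr(\ania H^{-1})/K$ and a remainder of order $\sqrt\gamma/(\mu K)$. Here $\ania$ is the noise covariance at the optimum, $H$ the Hessian, $\mu$ its smallest eigenvalue and $\gamma$ the step-size. We determine the true size of this remainder.

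Under their abstract assumptions, we replace $\mu^{-1}$ by $\mu^{-1}\wedge\gamma K$ and prove a matching lower bound. For compressed LSR itself, we remove the H\"older condition and its cost: for \emph{every} unbiased compressor with bounded relative variance and every batch size, $\sqrt\gamma$ becomes $\gamma$. After tuning $\gamma$, the risk equals $\Tr(\ania H^{-1})/(2K)+O(K^{-4/3})$, and the exponent is optimal for this algorithm. For isotropic compressors, which include sketching and stabilized quantization, the remainder is a small multiple of the leading term, whatever the dimension and the conditioning. We prove that this fails for coordinate-wise compressors, and give a substitute under bounded kurtosis. We then treat heterogeneous federated learning.
\end{abstract}

\section{Introduction}

When a model is trained across many machines, as in federated learning \citep{mcmahan}, sending gradients can cost more than computing them. A standard remedy is to pass them through a \emph{compressor}, by which we mean a measurable random map $\C:\R^d\to\R^d$ such that, for some $\omega\ge0$,
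\begin{equation}\label{eq:comp}
\E[\C(z)]=z,\qquad \E\|\C(z)-z\|^2\le\omega\|z\|^2\qquad\text{for all }z\in\R^d.
\end{equation}
Most guarantees depend on $\C$ only through $\omega$ \citep{alistarh,mishchenko}. \citet{pd}, hereafter PD24, showed on LSR that this hides large differences between compressors. Their main result (Theorem~8 there) states that the excess risk $\Risk$ of the averaged iterate, started with error $\eta_0$, satisfies
\begin{equation}\label{eq:pd}
2K\Risk\le\bigg(\frac{\|H^{-1/2}\eta_0\|}{\gamma\sqrt K}\wedge\frac{\|\eta_0\|}{\sqrt\gamma}+\sqrt{\Tr(\ania H^{-1})}+(10\cA\gamma)^{\frac14}\sqrt{\frac{\cM_1}{\mu}}+(30\cA\gamma)^{\frac12}\sqrt{\frac{\cM_2}{\mu}}\bigg)^2 .
\end{equation}
The constants are those of Assumption~\ref{as:holder} below. The H\"older constant $\cM_1$ accounts for the non-linearity of quantization. The last two terms, which we call the \emph{remainder}, can be much larger than the leading one.

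Without compression, the picture is far more complete. \citet{bm} obtain a bound free of $\mu$, \citet{defossez} and \citet{jain} refine the variance term, and \citet{zou} and \citet{zhao} give spectral upper and lower bounds under kurtosis-type conditions. These works rely on, or are sharpest for, a noise covariance dominated by $H$, a property that compression destroys. Spectral bounds and scaling laws have recently been derived for low-precision arithmetic \citep{zhang25,zhang26,wang}. In the main algorithm of \citet{zhang25}, the update remains a combination of the quantized features, which is not so when the gradient vector is compressed. For general objectives, \citet{gadat} obtain a second-order term $K^{-5/4}$, and note that it improves when the third derivative vanishes. They \emph{assume} a Lipschitz noise covariance and fourth moments, neither of which is part of \eqref{eq:comp}. We know of no improvement of \eqref{eq:pd} in its own setting.

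\medskip\noindent
\fbox{\begin{minipage}{0.97\textwidth}
Our aim is to find the true size of the remainder in \eqref{eq:pd}, first under the assumptions of PD24 and then for compressed LSR itself, and to decide when the leading term dominates it.
\end{minipage}}
\medskip

\noindent Three conclusions stand out.

\begin{takeaway}
Irregularity of the compressor does not slow convergence. Under \eqref{eq:comp} alone, the H\"older term of \eqref{eq:pd} can be deleted.
\end{takeaway}
\begin{takeaway}
For isotropic compressors, linear or not, the rate $\Tr(\ania H^{-1})/K$ holds up to a numerical factor with a constant step-size that does not depend on $\mu$.
\end{takeaway}
\begin{takeaway}
For sparsification, rand-$h$ and quantization, the variance can exceed this rate by an unbounded factor, even with normalized features.
\end{takeaway}

We use the data model of PD24, extended to mini-batches.

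\begin{model}[Federated case]\label{mod:fed}
At each round, each client $i\in\{1,\dots,N\}$ draws $b$ fresh i.i.d.\ pairs $(x,y)$, independently of the other clients. They satisfy $y=\langle x,w_*^i\rangle+\varepsilon$, where $\varepsilon\sim\mathcal N(0,\sigma^2)$ is independent of $x$ and $\sigma>0$. On client $i$, $\E[xx^\top]=H_i$ and $\E[\|x\|^2xx^\top]\ple R^2H_i$. The matrix $H=\frac1N\sum_iH_i$ is invertible. The objective $F$ is the average over clients of $\frac12\E(\langle x,w\rangle-y)^2$, and $w_*$ is its minimizer.
\end{model}

\begin{model}[Centralized case]\label{mod:cent}
This is Model~\ref{mod:fed} for a single client, whose index is dropped.
\end{model}

Taking traces and using Jensen's inequality gives $\Tr H_i\le R^2$.

\begin{algo}[Compressed least mean squares]\label{alg}
Let $X_k^i\in\R^{b\times d}$ and $Y_k^i\in\R^b$ hold the batch of client $i$ at round $k$, and let $g_k^i(w)=\frac1b(X_k^i)^\top(X_k^iw-Y_k^i)$. With independent copies $\C_k^i$ of $\C$, independent of the data, set $w_k=w_{k-1}-\frac\gamma N\sum_i\C_k^i(g_k^i(w_{k-1}))$.
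\end{algo}

This algorithm is an instance of the following recursion.

\begin{definition}[Linear stochastic approximation]
Let $F$ be quadratic with Hessian $H\succ0$ and minimizer $w_*$, and let $(\xi_k)_{k\ge1}$ be i.i.d.\ centered measurable random fields. From a deterministic $w_0$, the errors $\eta_k=w_k-w_*$ follow
\begin{equation}\tag{LSA}\label{eq:lsa}
\eta_k=(I-\gamma H)\eta_{k-1}+\gamma\xi_k(\eta_{k-1}).
\end{equation}
We write $\overline w_{K-1}=\frac1K\sum_{k<K}w_k$ and $\Risk=\E[F(\overline w_{K-1})]-F(w_*)$.
\end{definition}

\paragraph{Challenges, contributions and structure of the paper.}
There are two difficulties. The field $\xi_k$ may have no regularity at all. Moreover, compression sends noise into flat directions, so the covariance of the iterates is not bounded by a multiple of $\gamma I$ uniformly in $\mu$, as the proof of \citet{bm} requires.
\begin{enumerate}
\item In Section~\ref{sec:lsa}, we sharpen \eqref{eq:pd} under its own assumptions and correct its dependence on $\eta_0$ (Theorem~\ref{th:holder}). We show that the resulting remainder is attained (Theorem~\ref{th:holderlow}), and give a condition under which the H\"older term disappears (Theorem~\ref{th:smooth}).
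\item Section~\ref{sec:single} contains our main results. Every compressor meets this condition (Theorem~\ref{th:any}). The remainder is dominated by the leading term for isotropic compressors (Theorem~\ref{th:iso}), but not for coordinate-wise ones (Theorem~\ref{th:coord}). Theorem~\ref{th:kurt} treats features with bounded kurtosis.
\item In Section~\ref{sec:fl}, we consider clients with different covariances and different optimal points.
\end{enumerate}
All proofs are in the appendix.

\paragraph{Notations.}
We write $\ple$ for the order on symmetric matrices, $\|H\|$ for the operator norm, $\langle P,P'\rangle=\Tr(PP')$, $z^{\otimes2}=zz^\top$ and $\|z\|_H^2=z^\top Hz$. The symbols $\wedge,\vee$ denote minimum and maximum. Sums over $k<K$ start at $0$. The number $\mu\ge0$ is any lower bound on the eigenvalues of $H$, and
\[
J=I-\gamma H,\qquad \ell=\mu^{-1}\wedge\gamma K .
\]

\section{Non-asymptotic convergence results for (LSA)}\label{sec:lsa}

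\subsection{Definition of the truncated trace and assumptions on the random fields}

\begin{definition}[Noise covariance and truncated trace]
Let $\Sigma(\eta)=\E[\xi_1(\eta)^{\otimes2}]$ and, as in PD24, $\ania=\Sigma(0)$. For $S\pge0$, set
\[
W_j=H^{-1}(I-J^j)^2,\qquad \T(S)=\frac1K\sum_{j<K}\Tr(W_jS).
\]
\end{definition}

When $\gamma\|H\|\le1$, we have $\T(S)\le\Tr(SH^{-1})$, with equality in the limit $K\to\infty$. The truncated trace discounts the eigenvalues below $1/(\gamma K)$, like the effective dimension of \citet{zou}. By Lemma~\ref{lem:id}, the risk splits exactly as
\begin{equation}\label{eq:split}
\Risk=\frac{\B+\V}{2K},\qquad \B=\frac{\eta_0^\top W_K\eta_0}{\gamma^2K}\le\frac{\|H^{-1/2}\eta_0\|^2}{\gamma^2K}\wedge\frac{\|\eta_0\|^2}\gamma,
\end{equation}
where $\V=K\,\E\|\overline w_{K-1}-\E\overline w_{K-1}\|_H^2$. The bias $\B$ is explicit, so our theorems concern $\V$.

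The first assumption gathers Assumptions 1 and 2 of PD24.

\begin{assumption}[H\"older field]\label{as:holder}
We have $\E\|\xi_1(0)\|^2\le\cA$ and $\E\|\xi_1(\eta)-\xi_1(0)\|^2\le m(\|\eta\|_H^2)$ for all $\eta$, where
\[
m(t)=(\cM_1\sqrt t+3\cM_2t)\wedge(4\cA+2\cM_2t).
\]
\end{assumption}

The second is an alternative to it, and bears only on $\Sigma$. Regularity of the covariance is a known hypothesis \citep{ddb,gadat}. What is new is that it holds for every compressor.

\begin{assumption}[Smooth covariance]\label{as:smooth}
There is a linear map $\Lambda$ from $\R^d$ to symmetric matrices such that, for all $\eta$ and all $0\ple W\ple I$:
\begin{itemize}
\item[] \textbf{A2.1:} $\Tr\Sigma(\eta)\le\cA_0+\cM_0\|\eta\|_H^2$.
\item[] \textbf{A2.2:} $|\langle W,\Lambda(\eta)\rangle|\le\cL_1\|\eta\|_H$ and $|\langle W,\Sigma(\eta)-\ania-\Lambda(\eta)\rangle|\le\cL_2\|\eta\|_H^2$.
\end{itemize}
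\end{assumption}

\subsection{Convergence rates for (LSA), H\"older case}

\begin{theorem}[H\"older field]\label{th:holder}
Under Assumption~\ref{as:holder}, if $\gamma(\|H\|+4\cM_2)\le1$, then for every $K\ge1$,
\[
\Big|\sqrt{\V}-\sqrt{\T(\ania)}\Big|^2\le\ell\;m\Big(10\gamma\cA+\frac{\|\eta_0\|^2}{\gamma K}\Big).
\]
\end{theorem}

The step-size condition is weaker than that of PD24, which is $\gamma(\Tr H+2\cM_2)\le1/2$. For $\eta_0=0$, the bounds $\ell\le\mu^{-1}$ and $\T(\ania)\le\Tr(\ania H^{-1})$ give back \eqref{eq:pd}. Unlike \eqref{eq:pd}, the result is two-sided and stays finite as $\mu\to0$.

\begin{remark}[Initial condition]
Some dependence of the remainder on $\eta_0$ is necessary, and \eqref{eq:pd} needs this correction: its proof applies an auxiliary bound with $\eta_0=0$. Take $d=1$, $H=1$, $\gamma\le1/6$ and $\xi_k(\eta)=\zeta_k\eta$ with uniform signs $\zeta_k$, so that $\cA=0$ and $\cM_2=1$. Then \eqref{eq:pd} gives $2K^2\Risk\le\eta_0^2/\gamma^2$. However, Lemma~\ref{lem:id} gives $2K^2\Risk\ge\eta_0^2(W_K/\gamma^2+W_{K-1})$, which tends to $\eta_0^2(\gamma^{-2}+1)$.
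\end{remark}

For $\eta_0=0$ and $m_*=m(10\gamma\cA)$, Theorem~\ref{th:holder} bounds $\V-\T(\ania)$ by $2\sqrt{\T(\ania)\ell m_*}+\ell m_*$. This is attained up to a numerical constant.

\begin{theorem}[Lower bound, H\"older field]\label{th:holderlow}
Let $\cA,\cM_1,\cM_2,\gamma>0$, $\mu\ge0$ and $K\ge8$, with $\gamma(\mu\vee\cM_2)\le1/8$. There is an instance of \eqref{eq:lsa} in dimension $2$, with $H\pge\mu I$ and $\eta_0=0$, that satisfies the hypotheses of Theorem~\ref{th:holder} and
\[
\V-\T(\ania)\ge\tfrac1{48000}\Big(2\sqrt{\T(\ania)\,\ell m_*}+\ell m_*\Big).
\]
\end{theorem}

\subsection{Convergence rates for (LSA), smooth-covariance case}

\begin{theorem}[Smooth covariance]\label{th:smooth}
Under Assumption~\ref{as:smooth}, if $\gamma(\|H\|+\cM_0)\le1$, then for every $K\ge1$,
\[
|\V-\T(\ania)|\le\ell\bigg(\gamma\cA_0\cL_2+\frac{\cL_2\|\eta_0\|^2+\cL_1\sqrt\ell\,\|\eta_0\|}{\gamma K}\bigg).
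\]
\end{theorem}

\begin{corollary}\label{cor:43}
For a fixed problem satisfying Assumption~\ref{as:smooth}, and $\gamma$ proportional to $K^{-1/3}$,
\[
\Risk=\frac{\Tr(\ania H^{-1})}{2K}+O(K^{-4/3}).
\]
\end{corollary}

By comparison, optimizing \eqref{eq:pd} gives a second-order term $K^{-11/10}$, or $K^{-6/5}$ if the leading constant is sacrificed (Corollary~9 of PD24).

\textbf{Conclusion:} the H\"older term cannot be removed under Assumption~\ref{as:holder}. To do better for compression, we must verify Assumption~\ref{as:smooth} instead.

\section{Application to Algorithm~\ref{alg}: compressed LSR on a single worker}\label{sec:single}

Throughout this section, we consider Algorithm~\ref{alg} under Model~\ref{mod:cent}, and set
\[
\cA=(\omega+1)R^2\sigma^2/b,\qquad \cM=(\omega+1)R^2,\qquad \rho=\gamma\cM .
\]
For $b=1$, $\cA$ and $\cM$ are the values that PD24 give to $\cA$ and $\cM_2$ in \eqref{eq:pd}.

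\subsection{Compression operators}

\begin{definition}[The six operators of PD24]
Let $z\in\R^d$, $d\ge2$.
\begin{enumerate}
\item \textbf{Quantization} $\Cq$ replaces each $z_i$, independently, by $\|z\|\,\mathrm{sign}(z_i)$ with probability $|z_i|/\|z\|$, and by $0$ otherwise.
\item \textbf{Stabilized quantization} is $\Csq(z)=U^\top\Cq(Uz)$, for a uniform orthogonal matrix $U$.
\item \textbf{Sparsification} $\Cs$ keeps each coordinate independently with probability $p$, and divides by $p$.
\item \textbf{Rand-$h$} $\Crd$ keeps a uniform set of $h$ coordinates, and divides by $p=h/d$.
\item \textbf{Partial participation} $\Cpp$ returns $z/p$ with probability $p$, and $0$ otherwise.
\item \textbf{Sketching} $\Csk$ projects onto a uniform $h$-dimensional subspace, and divides by $p=h/d$.
\end{enumerate}
\end{definition}

\begin{definition}[Second moment of a compressor]
Let $\Psi(z)=\E[\C(z)^{\otimes2}]$. We call $\C$ \emph{symmetric} if $\Psi(-z)=\Psi(z)$, \emph{quadratic} if $\Psi(z)=\fC(zz^\top)$ for a linear map $\fC$, and \emph{isotropic} if
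\[
\Psi(z)=\alpha zz^\top+\beta\|z\|^2I\qquad\text{for some }\alpha,\beta\ge0 .
\]
A matrix $S$ is an \emph{envelope} of $\C$ if $\int\Psi\,d\pi\ple S$ for every finite measure $\pi$ with $\int zz^\top d\pi\ple H$.
\end{definition}

\begin{lemma}\label{lem:ops}
The six operators are symmetric, all but $\Cq$ are quadratic, and $\Csq,\Csk,\Cpp$ are isotropic. A quadratic compressor has the envelope $\fC(H)=b\,\ania/\sigma^2$. Quantization has the envelope $H+\sqrt{\Tr H}\sqrt{\Diag H}-\Diag H$.
\end{lemma}

The last matrix is the covariance bound of Proposition~21 in PD24. Random rotations before quantization were used by \citet{suresh}.

\subsection{Applicability of Section~\ref{sec:lsa} to an arbitrary compressor}

\begin{lemma}\label{lem:gauss}
For every compressor and every $b\ge1$, Assumption~\ref{as:smooth} holds with $\cA_0=\cA$, $\cM_0=\cM$, $\cL_1=\sqrt{3\cA\cM}$ and $\cL_2=\frac32\cM$. If $\C$ is symmetric, one can take $\cL_1=0$.
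\end{lemma}

Given the features, changing $\eta$ only shifts the Gaussian law of the residuals. We therefore expand this law instead of the compressor. Smoothing by Gaussian convolution is a classical device \citep[e.g.,][]{nesterov}; here the label noise provides it. Since $\|H\|\le\cM$, Theorem~\ref{th:smooth} yields our first main result.

\begin{theorem}[Arbitrary compressor]\label{th:any}
Let $\C$ satisfy \eqref{eq:comp}, and let $\rho\le1/2$. For all $b,K\ge1$,
\[
\big|2K\Risk-\B-\T(\ania)\big|\le\ell\bigg(\frac32\gamma\cA\cM+\frac{\frac32\cM\|\eta_0\|^2+\sqrt{3\cA\cM\ell}\,\|\eta_0\|}{\gamma K}\bigg).
\]
The term with the square root is absent if $\C$ is symmetric. Moreover, Corollary~\ref{cor:43} applies.
\end{theorem}

Compared with \eqref{eq:pd}, the term in $\cM_1$ and all cross terms are gone, and $30\gamma\cA\cM/\mu$ has become $\frac32\gamma\cA\cM\ell$. The compressor may be discontinuous, and its variance may be its only finite moment beyond the mean. The theorem also covers the multi-level quantizer, the mini-batches and the step-size $\rho=1/2$ used in the experiments of PD24, which lie outside their theory.

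\begin{remark}
When $b=1$, the gradient is a scalar multiple of $x$, and $\Cq(tx)$ has the law of $t\,\Cq(x)$ for all real $t$. PD24 use this identity at $\eta=0$. Used at every $\eta$, it shows that the field can be taken affine. Quantization is thus truly non-linear only for $b\ge2$.
\end{remark}

\subsection{Impact of the compression on the remainder}

The remainder $\gamma\cA\cM\ell$ may still exceed the leading term. Our second main result excludes this for isotropic compressors, with no further assumption on the features.

\begin{theorem}[Isotropic compressors]\label{th:iso}
Let $\C$ be isotropic, and let $\rho\le1/2$. For all $b,K\ge1$,
\[
\T(\ania)\le\V\le(1+4\rho)\,\T(\ania)+\frac{\ell\cM\|\eta_0\|^2}{\gamma K}.
\]
In particular,
\[
\Risk\le\frac1{2K}\Big((1+\rho)\frac{\|\eta_0\|^2}\gamma+(1+4\rho)\Tr(\ania H^{-1})\Big).
\]
\end{theorem}

This extends the guarantee of \citet{bm} to a noise that is not dominated by $H$. The leading term may be large, but it is unavoidable, and the conditioning enters the last bound nowhere else. For sketching, the linear analysis of PD24 (Theorem~12 and Corollary~18) needs $\gamma=O(\mu)$ and leaves a remainder of order $\gamma/\mu^2$. For stabilized quantization, they have only \eqref{eq:pd}.

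No such statement holds for the three other operators.

\begin{theorem}[Coordinate-wise compressors]\label{th:coord}
Let $d=4$ and $b=1$, and let $\C$ be $\Cq$, $\Cs$ with $p<1$, or $\Crd$ with $h<4$. There is $c>0$, depending only on $\C$, with the following property. For every $\mu\in(0,1/36]$, there is a feature distribution with $\|x\|=R=1$ and smallest eigenvalue $\mu$ such that:
\begin{enumerate}
\item whenever $\rho\le1/2$ and $\gamma\mu K\ge1$,
\[
\Tr(\ania H^{-1})\le\frac{3(\omega+1)\sigma^2}{\sqrt\mu}\qquad\text{and}\qquad\V\ge\T(\ania)+c\,\frac{\sigma^2\gamma}\mu\,;
\]
\item if $\eta_0\ne0$, then $\displaystyle\liminf_{K\to\infty}\ \inf_{0<\gamma\le1/(2\cM)}K^{4/3}\Big(\Risk-\frac{\Tr(\ania H^{-1})}{2K}\Big)>0$.
\end{enumerate}
\end{theorem}

Hence the order $\gamma/\mu$ in Theorem~\ref{th:any} and the exponent $4/3$ are both optimal. In this example, compression on frequent samples creates an error in a rarely observed direction. The rare samples then have large residuals, and compressing their gradients pollutes a still flatter direction. The following condition, used by \citet{dfb} and in Section~4.2 of PD24, limits this effect.

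\begin{assumption}[Kurtosis]\label{as:kurt}
For some $\kappa\ge1$ and all $z\in\R^d$, $\E\langle x,z\rangle^4\le\kappa\|z\|_H^4$.
\end{assumption}

\begin{theorem}[Bounded kurtosis]\label{th:kurt}
Let $\C$ be symmetric with envelope $S$. Under Assumption~\ref{as:kurt}, if $\bar\rho=\gamma\kappa\Tr S\le1/3$, then for all $b\ge1$ and $K\ge2$,
\[
\V\le\T(\ania)+\frac32\Big(\bar\rho\,\frac{\sigma^2}b+\frac{\kappa\|\eta_0\|^2}{\gamma K}\Big)\Tr(W_KS),
\]
and $\Tr(W_KS)\le\Tr(SH^{-1})\wedge8\,\T(S)$. If $\C$ is quadratic, or if $\C=\Cq$ and $b=1$, then also $\V\ge\T(\ania)$.
\end{theorem}

For a quadratic compressor and $\eta_0=0$, the ratio $\V/\T(\ania)$ thus lies in $[1,1+12\bar\rho]$. For quantization, the remainder is measured against the envelope.

\subsection{Illustration on polynomially decaying spectra}

\begin{corollary}\label{cor:power}
Let $b=1$ and $x\sim\mathcal N(0,H)$, with $H=\Diag((j^{-a})_{j\le d})$ and $a>2$. Let $S$ be the envelope of Lemma~\ref{lem:ops} and $\gamma\le1/(9\Tr S)$. Suppose that $t=\gamma K$ satisfies $1\vee(\|\eta_0\|^2/\sigma^2)\le t\le d^a$. Then, up to factors depending only on $a$,
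\[
\frac{\V}{\sigma^2}\asymp
\begin{cases}
t^{1/a}/p&\text{for }\Cs,\ \Crd,\ \Cpp,\\
t^{1/2+1/a}&\text{for }\Cq,\\
(\alpha+\beta t)\,t^{1/a}&\text{for an isotropic compressor.}
\end{cases}
\]
\end{corollary}

\textbf{Interpretation.} These rates hold before the asymptotic regime and uniformly in $d$, which addresses the over-parametrized setting left open in PD24. For quantization, $\Tr S$ is bounded in $d$, so the step-size need not shrink with $\omega=\sqrt d$. For sketching, once $t\ge\alpha/\beta$, the variance part $\V/(2K)$ of the risk is of order $\sigma^2\gamma\beta\,t^{1/a}$, which \emph{grows} with $K$. PD24 observe such a rise of the loss in their experiments with $a=4$.

\section{Application to federated learning}\label{sec:fl}

We return to Model~\ref{mod:fed}, with $\cA$ and $\cM$ as in Section~\ref{sec:single}.

\subsection{Heterogeneous covariance}

\begin{corollary}[Covariate-shift]\label{cor:cov}
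Suppose that $w_*^i=w_*$ for all $i$ and that $\gamma\|H\|\le1/2$. Theorems~\ref{th:any} and~\ref{th:iso} hold with $\cA$, $\cM$ and $\rho$ divided by $N$. Theorem~\ref{th:kurt} holds with $S$ replaced by $S/N$, provided the uniform mixture of the clients' feature distributions satisfies Assumption~\ref{as:kurt}.
\end{corollary}

Here $\ania$ is $1/N$ times the clients' average covariance, whereas the remainder $\gamma\cA\cM\ell$ is divided by $N^2$.

\subsection{Heterogeneous optimal point}

\begin{corollary}[Covariate-shift and concept-shift]\label{cor:concept}
Suppose that $\|x\|\le R$ almost surely and $\|w_*-w_*^i\|\le D$ on every client. Let $\theta=1+bR^2D^2/\sigma^2$. For every compressor, Theorem~\ref{th:smooth} and Corollary~\ref{cor:43} hold with
\[
\cA_0=\frac{2\theta\cA}N,\qquad\cM_0=\frac{2\cM}N,\qquad\cL_1=\frac{\theta\sqrt{3\cA\cM}}N,\qquad\cL_2=\frac{3\theta\cM}{2N}.
\]
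\end{corollary}

Both kinds of heterogeneity may be present at once, and the admissible step-sizes do not depend on $D$.

\section{Conclusion and open directions}

\textbf{Conclusion.} The H\"older term in \eqref{eq:pd} is necessary for abstract random fields, but never arises in compressed LSR under Model~\ref{mod:cent}. The remainder is of order $\gamma/\mu$ at worst. Among the six usual operators, it is dominated by the leading term for all feature distributions exactly for the three isotropic ones.

\textbf{Open directions.} Lemma~\ref{lem:gauss} uses the Gaussian label noise of the model, whereas the proof of Theorem~\ref{th:iso} uses only its first two moments. It would be useful to know which other noise laws suffice for the lemma. We do not claim that the terms in $\eta_0$, or the factor $\theta$, are optimal. Local steps and control variates are not covered.

\appendix
\begin{center}{\Large\bf Supplementary material}\end{center}

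Appendix~\ref{app:tech} collects elementary tools, and Appendix~\ref{app:lsa} proves the results on \eqref{eq:lsa}. Appendix~\ref{app:gauss} proves Lemma~\ref{lem:gauss}. Appendix~\ref{app:ops} treats the compression operators and bounded kurtosis. Appendices~\ref{app:iso} and~\ref{app:coord} prove Theorems~\ref{th:iso} and~\ref{th:coord}, and Appendix~\ref{app:fl} covers the federated case.

\section{Technical results}\label{app:tech}

\subsection{Useful inequalities}

Suppose $\gamma\|H\|\le1$, and let $\lambda$ be an eigenvalue of $H$. The matching eigenvalue of $W_j$ is $W_j(\lambda)=\lambda^{-1}(1-(1-\gamma\lambda)^j)^2$. The sequence $1-(1-\gamma\lambda)^j$ is nondecreasing and concave in $j$, vanishes at $0$, and lies between $1-e^{-\gamma\lambda j}$ and $1\wedge\gamma\lambda j$. Hence, for $j\le K$ and $t=\gamma K$,
\begin{gather}
(j/K)^2W_K\ple W_j\ple W_K,\qquad W_K\ple H^{-1},\qquad W_K\ple\ell I,\label{eq:W}\\
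\tfrac13(\lambda^{-1}\wedge t^2\lambda)\le W_K(\lambda)\le\lambda^{-1}\wedge t^2\lambda.\label{eq:Weig}
\end{gather}
We have $\sum_{j<K}j^2\ge K^3/8$ for $K\ge2$, and $H^{-1}-W_j\ple2H^{-1}J^j$. So for $S\pge0$ and $K\ge2$,
\begin{equation}\label{eq:T}
\tfrac18\Tr(W_KS)\le\T(S)\le\Tr(W_KS),\qquad0\le\Tr(SH^{-1})-\T(S)\le\frac{2\Tr(SH^{-2})}{\gamma K}.
\end{equation}
For the lower bounds, let $K\ge8$, and let $\mathcal J$ be the set of integers in $[K/4,3K/4-1]$. It has at least $K/2-2\ge K/4$ elements. If $\gamma\lambda K\ge1$ and $k\in\mathcal J$, then
\begin{equation}\label{eq:window}
W_{K-1-k}(\lambda)\ge\frac{(1-e^{-1/4})^2}\lambda\ge\frac1{25\lambda},\qquad\gamma^2\lambda\sum_{j<k}(1-\gamma\lambda)^{2j}\ge\frac\gamma2(1-e^{-1/2})\ge\frac\gamma6 .
\end{equation}

\subsection{An exact identity and an auxiliary inequality}

Both parts of the next lemma are standard arguments \citep{pj,bm}.

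\begin{lemma}\label{lem:id}
Assume A2.1 and $\gamma(\|H\|+\cM_0)\le1$. Then $\E\eta_k=J^k\eta_0$, the decomposition \eqref{eq:split} holds, and
\begin{gather}
\V=\frac1K\sum_{k<K}\E\langle W_{K-1-k},\Sigma(\eta_k)\rangle,\label{eq:id}\\
\frac1K\sum_{k<K}\E\|\eta_k\|_H^2\le\gamma\cA_0+\frac{\|\eta_0\|^2}{\gamma K}.\label{eq:energy}
\end{gather}
\end{lemma}

\begin{proof}
Given $\xi_1,\dots,\xi_k$, the vector $\xi_{k+1}(\eta_k)$ is centered with covariance $\Sigma(\eta_k)$. By induction, the iterates are square integrable and
\[
\E\|\eta_{k+1}\|^2=\E\|J\eta_k\|^2+\gamma^2\E\Tr\Sigma(\eta_k)\le\E\|\eta_k\|^2-\gamma\E\|\eta_k\|_H^2+\gamma^2\cA_0 .
\]
Summing gives \eqref{eq:energy}. Unrolling \eqref{eq:lsa} gives $\E\eta_k=J^k\eta_0$ and
\[
\sum_{k<K}\eta_k=(\gamma H)^{-1}(I-J^K)\eta_0+\sum_{k<K}H^{-1}(I-J^{K-1-k})\,\xi_{k+1}(\eta_k).
\]
The first term is deterministic, and the others are martingale increments. Taking the expected squared $H$-norm and dividing by $K$ gives \eqref{eq:split} and \eqref{eq:id}. The bound on $\B$ follows from \eqref{eq:W}.
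\end{proof}

\section{Proofs of the results on (LSA)}\label{app:lsa}

\begin{proof}[Proof of Theorem~\ref{th:holder}]
We have $\Tr\Sigma(\eta)\le2\cA+2m(\|\eta\|_H^2)\le10\cA+4\cM_2\|\eta\|_H^2$, so Lemma~\ref{lem:id} applies. On sequences of random vectors, consider the seminorm
\[
(z_k)_{k<K}\mapsto\Big(\frac1K\sum_{k<K}\E[z_k^\top W_{K-1-k}z_k]\Big)^{1/2}.
\]
It equals $\sqrt{\V}$ at $z_k=\xi_{k+1}(\eta_k)$, and $\sqrt{\T(\ania)}$ at $z_k=\xi_{k+1}(0)$. By the triangle inequality and \eqref{eq:W}, the squared difference of these numbers is at most $\frac\ell K\sum_{k<K}\E\,m(\|\eta_k\|_H^2)$. Since $m$ is concave and nondecreasing, Jensen's inequality and \eqref{eq:energy} conclude.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:holderlow}]
Take $H=\ell^{-1}I_2$. Then $H\pge\mu I$ and $1/K\le\gamma/\ell\le1/8$, so the step-size is admissible. With a standard Gaussian $Z$ and an independent uniform sign $\zeta$, set
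\[
\xi(\eta)=\sqrt{\cA/2}\,Z\,e_1+\zeta\big(\sqrt{\cA/2}+\sqrt{m_\eta}\big)e_2,\qquad m_\eta=m\big(\langle e_1,\eta\rangle^2/\ell\big).
\]
Assumption~\ref{as:holder} holds, and $\Sigma(\eta)-\ania=(\sqrt{2\cA m_\eta}+m_\eta)\,e_2e_2^\top$.

The variable $\langle e_1,\eta_k\rangle/\sqrt\ell$ is a centered Gaussian. For $k\in\mathcal J$, its variance is at least $\gamma\cA/12$ by \eqref{eq:window}. So with probability at least $1/4$ we have $m_{\eta_k}\ge m(\gamma\cA/12)\ge m_*/120$, the last step by concavity. By \eqref{eq:id} and \eqref{eq:window},
\[
\V-\T(\ania)\ge\frac14\cdot\frac\ell{25}\cdot\frac14\cdot\frac{2\sqrt{\cA m_*}+m_*}{120}.
\]
It remains to use $\T(\ania)\le\ell\cA$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:smooth} and Corollary~\ref{cor:43}]
By linearity, $\E\Lambda(\eta_k)=\Lambda(J^k\eta_0)$. Thus \eqref{eq:id}, \eqref{eq:W} and A2.2 give
\[
|\V-\T(\ania)|\le\frac\ell K\sum_{k<K}\big(\cL_1\|J^k\eta_0\|_H+\cL_2\E\|\eta_k\|_H^2\big).
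\]
The second part is bounded by \eqref{eq:energy}. For the first, note that
\[
\|J^k\eta_0\|_H^2\le(1-\gamma\mu)^k\,\eta_0^\top HJ^k\eta_0,\qquad\sum_{k<K}(1-\gamma\mu)^k\le\frac\ell\gamma,\qquad\sum_{k<K}HJ^k\ple\frac I\gamma .
\]
By Cauchy--Schwarz, $\sum_{k<K}\|J^k\eta_0\|_H\le\sqrt\ell\,\|\eta_0\|/\gamma$, which proves the theorem.

Now let $\mu>0$ be the smallest eigenvalue of $H$. With \eqref{eq:split} and \eqref{eq:T}, we get
\[
2K\Risk-\Tr(\ania H^{-1})=O\big(\gamma+(\gamma K)^{-1}+(\gamma^2K)^{-1}\big)=O(K^{-1/3}).\qedhere
\]
\end{proof}

\section{Validity of the assumption on the covariance}\label{app:gauss}

\subsection{Proof principle}

We write a shifted Gaussian law as its expansion around the centered law, plus a \emph{nonnegative} measure $\nu$ with small second moments. As $\nu$ is nonnegative, the pointwise bound \eqref{eq:comp} can be integrated against it. Nothing else is needed from $\C$.

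We work with one client. For use in Appendix~\ref{app:fl}, we allow an offset $\delta=w_*-w_*^i$, which is zero under Model~\ref{mod:cent}. In this appendix, $H$ is the client's second-moment matrix, which need not be invertible, and $\Sigma(\eta)$ is the covariance of its compressed gradient at $w_*+\eta$.

\subsection{Expansion of the covariance}

Let $X\in\R^{b\times d}$ be the batch and $\hH=X^\top X/b$. Let $e$ be minus the vector of label noises, with law $\mathbb G=\mathcal N(0,\sigma^2I_b)$. The gradient at $w_*+\eta$ is $G(e+v)$, where
\[
v=X\eta,\qquad G(r)=\hH\delta+X^\top r/b .
\]
Its mean is $H(\delta+\eta)$. For fixed $X$ and $r$, define $\Theta(r)=\E_\C[(\C(G(r))-H\delta)^{\otimes2}]\pge0$. By \eqref{eq:comp},
\begin{gather}
\Tr\Theta(r)\le\varphi(r):=\omega\|G(r)\|^2+\|G(r)-H\delta\|^2,\notag\\
\Sigma(\eta)=\E\,\Theta(e+v)-(H\eta)^{\otimes2}.\label{eq:Sig}
\end{gather}
Given $X$, the law of $e+v$ has density $\exp(\chi)$ with respect to $\mathbb G$, where
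\[
\chi(r)=\frac{\langle r,v\rangle}{\sigma^2}-\tau,\qquad\tau=\frac{\|v\|^2}{2\sigma^2}=\frac{b\,\eta^\top\hH\eta}{2\sigma^2}.
\]
The measure $d\nu=(\exp(\chi)-1-\chi)\,d\mathbb G$ is nonnegative. Computing Gaussian moments gives
\begin{equation}\label{eq:nu}
\int d\nu=\tau,\qquad\int r\,d\nu=0,\qquad\int rr^\top d\nu=vv^\top+\tau\sigma^2I_b\ple3\tau\sigma^2I_b .
\end{equation}
Substituting $\exp(\chi)\,d\mathbb G=(1+\chi)\,d\mathbb G+d\nu$ in \eqref{eq:Sig}, we obtain
\begin{equation}\label{eq:exp}
\Sigma(\eta)=\Sigma(0)+\Lambda(\eta)+\Delta_+(\eta)-\Delta_-(\eta),
\end{equation}
where
\[
\Lambda(\eta)=\frac{\E[\langle e,X\eta\rangle\,\Theta(e)]}{\sigma^2},\qquad\Delta_+(\eta)=\E\int\Theta\,d\nu,\qquad\Delta_-(\eta)=\E[\tau\,\Theta(e)]+(H\eta)^{\otimes2}.
\]
The map $\Lambda$ is linear, and $\Delta_\pm\pge0$. The bounds below show that these expectations are finite.

The function $\varphi$ is a sum of squares of affine functions of $r$. Let $f$ be affine. By \eqref{eq:nu}, $\int f^2d\nu\le3\tau\int f^2d\mathbb G$. Also $\int f^4d\mathbb G\le3(\int f^2d\mathbb G)^2$, so Cauchy--Schwarz gives
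\[
\sigma^{-2}\int|\langle r,v\rangle|\,f^2\,d\mathbb G\le\sqrt{6\tau}\int f^2d\mathbb G .
\]
Set
\begin{equation}\label{eq:phibar}
\bar\varphi=\int\varphi\,d\mathbb G=(\omega+1)\frac{\sigma^2}b\Tr\hH+\omega\|\hH\delta\|^2+\|(\hH-H)\delta\|^2 .
\end{equation}
Summing over the squares and averaging over $X$, we find, for $0\ple W\ple I$,
\begin{equation}\label{eq:three}
\Tr\Delta_+\le3\E[\tau\bar\varphi],\qquad\Tr\Delta_-\le\E[\tau\bar\varphi]+R^2\|\eta\|_H^2,\qquad|\langle W,\Lambda\rangle|\le\sqrt{6\,\E[\bar\varphi]\,\E[\tau\bar\varphi]} .
\end{equation}

\subsection{Proof of Lemma~\ref{lem:gauss}}

Here $\delta=0$, so $\E\bar\varphi\le\cA$. The rows of $X$ are independent, so
\[
\E[\tau\bar\varphi]=\frac{\omega+1}2\Big(\frac1b\E[\|x\|^2\langle x,\eta\rangle^2]+\frac{b-1}b\Tr(H)\|\eta\|_H^2\Big)\le\frac\cM2\|\eta\|_H^2 .
\]
By \eqref{eq:three} and $R^2\le\cM$, both $\langle W,\Delta_+\rangle$ and $\langle W,\Delta_-\rangle$ lie in $[0,\frac32\cM\|\eta\|_H^2]$. Also $|\langle W,\Lambda\rangle|\le\sqrt{3\cA\cM}\,\|\eta\|_H$. With \eqref{eq:exp}, this is A2.2. If $\C$ is symmetric, then $\Theta(r)=\Psi(X^\top r/b)$ is even in $r$, so $\Lambda=0$.

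For A2.1, write the gradient as $g=\hH\eta+X^\top e/b$. Jensen's inequality over the batch gives
\begin{equation}\label{eq:gg}
\E[g^{\otimes2}]=\frac{\sigma^2}bH+\E[(\hH\eta)^{\otimes2}]\ple\frac{\sigma^2}bH+\E[\langle x,\eta\rangle^2xx^\top].
\end{equation}
Hence $\Tr\Sigma(\eta)\le(\omega+1)\E\|g\|^2\le\cA+\cM\|\eta\|_H^2$. \qed

\section{Compression operators and bounded kurtosis}\label{app:ops}

\subsection{Proof of Lemma~\ref{lem:ops}}

The operators $\Cs,\Crd,\Cpp,\Csk$ are random linear maps, hence quadratic. For $\Cpp$, $\Psi(z)=zz^\top/p$. For $\Cq$, independence of the coordinates gives
\[
\Psi(z)=zz^\top+\Diag\big((\|z\||z_i|-z_i^2)_i\big),
\]
which is even and has trace at most $\sqrt d\,\|z\|^2$.

For $\Csq$ and $\Csk$, the map $\Psi$ is $2$-homogeneous, and $\Psi(Uz)=U\Psi(z)U^\top$ for all orthogonal $U$. Thus $\Psi(z)$ commutes with every $U$ that fixes $z$. This forces $\Psi(z)=\alpha zz^\top+\beta\|z\|^2I$ with constants $\alpha,\beta$. From $\Psi(z)\pge zz^\top$ we get $\beta\ge0$ and $\alpha+\beta\ge1$. For both operators $\Tr\Psi(z)\le d\|z\|^2$, that is, $\alpha+d\beta\le d$. So $\beta\le1$ and $\alpha\ge0$. Isotropic compressors are quadratic, and quadratic ones are symmetric.

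If $\C$ is quadratic, then $\fC$ preserves order, because $\fC(zz^\top)\pge0$. So $\fC(H)$ is an envelope, and $\ania=\sigma^2\fC(H)/b$ by \eqref{eq:gg}.

For $\Cq$, let $P=\int zz^\top d\pi\ple H$. By Cauchy--Schwarz,
\[
\int(\|z\||z_i|-z_i^2)\,d\pi\le\psi\Big(P_{ii},\sum_{j\ne i}P_{jj}\Big),\qquad\psi(s,s')=\sqrt{s(s+s')}-s .
\]
The function $\psi$ is nondecreasing in both variables, since $2s+s'\ge2\sqrt{s(s+s')}$. We may therefore replace $P$ by $H$, which gives the stated envelope. \qed

\subsection{Two lower bounds on the covariance}

If $\C$ is quadratic, then \eqref{eq:gg}, $\Psi(z)\pge zz^\top$ and Jensen's inequality give
\begin{equation}\label{eq:lowquad}
\Sigma(\eta)-\ania=\E\Psi(\hH\eta)-(H\eta)^{\otimes2}\pge0 .
\end{equation}
Next let $b=1$, and suppose that $\C(tz)$ has the law of $t\,\C(z)$ for all real $t$, as for the six operators. Put $\Gamma(z)=\Psi(z)-zz^\top\pge0$. Conditioning on the gradient $g=(\langle x,\eta\rangle+e)x$ gives
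\[
\Sigma(\eta)=\Cov(g)+\E[(\sigma^2+\langle x,\eta\rangle^2)\Gamma(x)].
\]
Since $\Cov(g)\pge\sigma^2H$, with equality at $\eta=0$,
\begin{equation}\label{eq:lowhom}
\Sigma(\eta)-\ania\pge\E[\langle x,\eta\rangle^2\Gamma(x)]\pge0,\qquad\ania=\sigma^2\E\Psi(x)\pge\sigma^2\E\Gamma(x).
\end{equation}

\subsection{Proofs of Theorem~\ref{th:kurt} and Corollary~\ref{cor:power}}

\begin{proof}[Proof of Theorem~\ref{th:kurt}]
In \eqref{eq:exp}, we have $\Lambda=0$ and $\Delta_+=\int\Psi\,d\pi$. Here $\pi$ is the image of $\nu$ under $r\mapsto X^\top r/b$, averaged over $X$. By \eqref{eq:nu},
\[
\int zz^\top d\pi\ple\tfrac32\E[(\eta^\top\hH\eta)\hH].
\]
By Cauchy--Schwarz, Jensen's inequality over the batch and Assumption~\ref{as:kurt}, we have $\E[(\eta^\top\hH\eta)(z^\top\hH z)]\le\kappa\|\eta\|_H^2\|z\|_H^2$ for all $z$. Rescaling $\pi$ and using the envelope,
\[
\Sigma(\eta)\ple\ania+\tfrac32\kappa\|\eta\|_H^2\,S .
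\]
Applying the envelope to $b/\sigma^2$ times the law of $X^\top e/b$ gives $\ania\ple\sigma^2S/b$. Applying it to the law of $x$ gives $H\ple S$, hence $\gamma\|H\|\le1/3$.

So Lemma~\ref{lem:id} applies with $\cA_0=\sigma^2\Tr(S)/b$ and $\cM_0=\frac32\kappa\Tr S$. The upper bound follows from \eqref{eq:id}, \eqref{eq:energy} and $W_j\ple W_K$. The bounds on $\Tr(W_KS)$ are in \eqref{eq:W} and \eqref{eq:T}. The lower bound follows from \eqref{eq:id}, \eqref{eq:lowquad} and \eqref{eq:lowhom}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:power}]
Gaussian features satisfy Model~\ref{mod:cent} with $R^2=3\Tr H$, and Assumption~\ref{as:kurt} with $\kappa=3$. Also $K\ge1/\gamma\ge9$. Theorem~\ref{th:kurt} and \eqref{eq:T} give
\[
\tfrac18\Tr(W_K\ania)\le\V\le6\sigma^2\Tr(W_KS).
\]
In the first and third cases $\ania=\sigma^2S$, with $S=H/p$ and $S=\alpha H+\beta\Tr(H)I$ respectively. For $\Cq$, we have $S=\sqrt{\Tr H}\,H^{1/2}$. Since $\|x\|\ge|x_1|$, we also have $\ania=\sigma^2\Diag((\E\|x\||x_j|)_j)\pge\frac2\pi\sigma^2H^{1/2}$.

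Finally, $\Tr H\asymp1$. For $s\in\{0,\frac12,1\}$, use \eqref{eq:Weig} and split the sum at $j=t^{1/a}\in[1,d]$:
\[
\Tr(W_KH^s)\asymp\sum_{j\le d}j^{-as}\,(j^a\wedge t^2j^{-a})\asymp t^{1-s+1/a}.\qedhere
\]
\end{proof}

\section{Isotropic compressors}\label{app:iso}

\subsection{Proof principle}

We follow the second moment of the iterates, as \citet{defossez} and \citet{jain} do. The part created by noise proportional to $H$ is bounded by a multiple of $I$, as usual. The part created by noise proportional to $I$ has no such bound uniformly in $\mu$. We control it in a Hilbert norm, in which it has the same size as the weights $W_j$.

For a symmetric matrix $P$, set
\[
\cQ P=\E[(x^\top Px)\,xx^\top],\qquad|P|^2=\Tr(HP^2).
\]
The map $\cQ$ preserves order, $\cQ I\ple R^2H$, and $\Tr\cQ P\le R^2\Tr(HP)$ for $P\pge0$. Moreover $\E(x^\top Px)^2\le\E[\|x\|^2x^\top P^2x]\le R^2|P|^2$. By Cauchy--Schwarz, for all symmetric $P,P'$,
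\begin{equation}\label{eq:Q}
\langle P,\cQ P'\rangle\le R^2\,|P|\,|P'| .
\end{equation}
An inequality of this type underlies the step-size condition of \citet{defossez}.

Write $\sigma_b^2=\sigma^2/b$, $\bar\beta=\beta\Tr H$ and $\fC P=\alpha P+\beta\Tr(P)I$. By \eqref{eq:gg} and \eqref{eq:lowquad},
\begin{equation}\label{eq:isoSig}
\ania=\sigma_b^2(\alpha H+\bar\beta I),\qquad\ania\ple\Sigma(\eta)\ple\ania+\fC\cQ(\eta\eta^\top).
\end{equation}
By \eqref{eq:comp}, $\alpha+d\beta\le\omega+1$, so
\begin{equation}\label{eq:isostep}
(\alpha+d\beta)R^2\le\cM,\qquad\gamma\cM=\rho\le\tfrac12,\qquad\gamma\|H\|\le\tfrac12 .
\end{equation}
The proof uses only \eqref{eq:isoSig}, \eqref{eq:isostep} and the above properties of $\cQ$. Define the order-preserving linear maps
\[
\cP P=JPJ+\gamma^2\fC\cQ P,\qquad\cU P=JPJ+\gamma^2\alpha\cQ P .
\]

\subsection{A lemma for the unstructured noise}

\begin{lemma}\label{lem:Z}
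Let $Z_k=\gamma\sum_{j<k}\cU^jI$. Then $\frac1K\sum_{k<K}\langle W_{K-1-k},\cQ Z_k\rangle\le\frac32R^2\,\T(I)$.
\end{lemma}

\begin{proof}
For a sequence of symmetric matrices, write $\mathsf N(Z)=(\sum_{k<K}|Z_k|^2)^{1/2}$. We have $Z_0=0$ and $Z_{k+1}=JZ_kJ+\gamma I+\gamma^2\alpha\cQ Z_k$. Hence $Z_k=Z_k^0+D_k$, where
\[
Z_k^0=\gamma\sum_{n<k}J^{2n},\qquad D_k=\gamma^2\alpha\sum_{n<k}J^{k-1-n}(\cQ Z_n)J^{k-1-n}.
\]
The matrix $Z_k^0$ is a polynomial in $H$, and $0\ple Z_k^0\ple H^{-1}(I-J^k)$. So $|Z_k^0|^2\le\Tr W_k$, and $\mathsf N(Z^0)^2\le K\T(I)$.

To bound $D$, work in an eigenbasis of $H$, and put $\lambda_{ij}=(\lambda_i+\lambda_j)/2$. Then $|P|^2=\sum_{i,j}\lambda_{ij}P_{ij}^2$. Applying \eqref{eq:Q} with $P_{ij}=(\cQ Z_n)_{ij}/\lambda_{ij}$ and $P'=Z_n$ yields
\begin{equation}\label{eq:dual}
\sum_{i,j}\frac{(\cQ Z_n)_{ij}^2}{\lambda_{ij}}\le R^4|Z_n|^2 .
\end{equation}
The sequence $((D_k)_{ij})_k$ is the convolution of $(\gamma^2\alpha(\cQ Z_n)_{ij})_n$ with a geometric sequence of ratio $(1-\gamma\lambda_i)(1-\gamma\lambda_j)$. This ratio lies in $[0,1-\frac32\gamma\lambda_{ij}]$, because $\gamma^2\lambda_i\lambda_j\le(\gamma\lambda_{ij})^2\le\gamma\lambda_{ij}/2$. By Young's convolution inequality,
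\[
\sum_{k<K}(D_k)_{ij}^2\le\Big(\frac{2\gamma\alpha}{3\lambda_{ij}}\Big)^2\sum_{n<K}(\cQ Z_n)_{ij}^2 .
\]
Multiply by $\lambda_{ij}$, sum over $i,j$ and use \eqref{eq:dual}. This gives $\mathsf N(D)\le\frac23\gamma\alpha R^2\,\mathsf N(Z)\le\frac13\mathsf N(Z)$. Therefore $\mathsf N(Z)\le\frac32\sqrt{K\T(I)}$.

Finally, $W_j$ commutes with $H$ and $W_j\ple H^{-1}$. So $|W_j|^2\le\Tr W_j$, and $\mathsf N(W)^2\le K\T(I)$. The claim follows from \eqref{eq:Q} and Cauchy--Schwarz in $k$.
\end{proof}

\subsection{Final theorem}

\begin{proof}[Proof of Theorem~\ref{th:iso}]
The lower bound follows from \eqref{eq:id} and \eqref{eq:isoSig}. By \eqref{eq:isoSig} and induction,
\[
\E[\eta_k\eta_k^\top]\ple P_k+S_k,\qquad P_k=\cP^k(\eta_0\eta_0^\top),\qquad S_k=\gamma^2\sum_{j<k}\cP^j\ania .
\]
Thus, by \eqref{eq:id},
\begin{equation}\label{eq:isorem}
\V-\T(\ania)\le\frac1K\sum_{k<K}\langle W_{K-1-k},\fC\cQ P_k+\fC\cQ S_k\rangle .
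\end{equation}
For $P\pge0$, \eqref{eq:isostep} gives $\Tr\fC\cQ P\le\cM\Tr(HP)$, and then $\Tr\cP P\le\Tr P-\gamma\Tr(HP)$. By telescoping,
\begin{equation}\label{eq:tele}
\gamma\sum_{j\ge0}\Tr(H\,\cP^jP)\le\Tr P .
\end{equation}

\textbf{Noise-free process.} By \eqref{eq:W} and \eqref{eq:tele}, the terms $P_k$ contribute at most $\ell\cM\|\eta_0\|^2/(\gamma K)$ to \eqref{eq:isorem}.

\textbf{Noise process.} By \eqref{eq:tele}, $\Tr(HS_k)\le\gamma\Tr\ania=\gamma\sigma_b^2(\alpha+d\beta)\Tr H$. Hence
\begin{equation}\label{eq:trQ}
\beta\Tr(\cQ S_k)\le\rho\,\sigma_b^2\bar\beta .
\end{equation}
Since $S_{k+1}=\cP S_k+\gamma^2\ania$ and $\rho\le1/2$, it follows that
\[
S_{k+1}\ple\cU S_k+\gamma^2\sigma_b^2\big(\alpha H+\tfrac32\bar\beta I\big).
\]
By \eqref{eq:isostep}, $\gamma H\ple I-\cU I$, so $\gamma\sum_{j<k}\cU^jH\ple I$. Unrolling the recursion gives
\[
S_k\ple\gamma\sigma_b^2\big(\alpha I+\tfrac32\bar\beta Z_k\big).
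\]
Apply $\alpha\cQ$ to this inequality. Using $\gamma\alpha\cQ I\ple\rho H$ and \eqref{eq:trQ},
\[
\fC\cQ S_k=\alpha\cQ S_k+\beta\Tr(\cQ S_k)I\ple\rho\,\ania+\tfrac32\gamma\alpha\,\sigma_b^2\bar\beta\,\cQ Z_k .
\]
By Lemma~\ref{lem:Z}, and since $\sigma_b^2\bar\beta I\ple\ania$, the terms $S_k$ contribute to \eqref{eq:isorem} at most
\[
\rho\,\T(\ania)+\tfrac94\rho\,\sigma_b^2\bar\beta\,\T(I)\le4\rho\,\T(\ania).
\]

\textbf{Final bound.} Adding the two contributions proves the first claim. The second follows from \eqref{eq:split}, \eqref{eq:W} and $\ell\le\gamma K$.
\end{proof}

\section{Coordinate-wise compressors: proof of Theorem~\ref{th:coord}}\label{app:coord}

\textbf{The distribution.} Consider the orthonormal basis
\[
u_1=\frac{e_1+e_2}{\sqrt2},\quad u_2=\frac{e_1-e_2}{\sqrt2},\quad u_3=\frac{e_3+e_4}{\sqrt2},\quad u_4=\frac{e_3-e_4}{\sqrt2}.
\]
Choose $q\in(0,1/4]$ with $\mu=q^2/(2+q)$. With probability $1-q$, let $x=u_1$. On the complementary event $E$, let
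\[
x=\frac{\zeta_2u_2+\zeta_3u_3+\sqrt q\,\zeta_4u_4}{\sqrt{2+q}},
\]
with independent uniform signs. Then $\|x\|=1$. The $u_i$ are eigenvectors of $H$, with eigenvalues $\lambda_1=1-q$, $\lambda_2=\lambda_3=q/(2+q)$ and $\lambda_4=\mu$.

\textbf{The leading term.} The three operators leave zero coordinates at zero, so $\C(u_1)$ lies in the span of $u_1$ and $u_2$. Therefore
\[
\Tr(\ania H^{-1})\le(\omega+1)\sigma^2\Big(\frac1{\lambda_2}+\frac q\mu\Big)=\frac{2\sqrt{2+q}\,(\omega+1)\sigma^2}{\sqrt\mu}\le\frac{3(\omega+1)\sigma^2}{\sqrt\mu}.
\]

\textbf{The compression noise.} Let $i\in\{1,3\}$. Let $z$ be a unit vector whose coordinates $i$ and $i+1$ have the same sign and moduli in $[1/5,3/4]$. Each operator either erases a coordinate or multiplies it by a factor at least $1$. Consider the two events in which exactly one of these two coordinates is kept. Each has probability at least $p_0$, where $p_0$ is $1/20$ for $\Cq$, $p(1-p)$ for $\Cs$, and $h(4-h)/12$ for $\Crd$. On these events, $\langle u_{i+1},\C(z)\rangle$ has opposite signs and modulus at least $1/\sqrt{50}$. On one of them it is therefore that far from its mean, and
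\[
u_{i+1}^\top\Gamma(z)u_{i+1}\ge c_0:=p_0/50 .
\]
This applies to $z=u_1$ with $i=1$. It also applies to $z=x$ on $E$ with $i=3$, where the two moduli are $(1\pm\sqrt q)/\sqrt{4+2q}$. By \eqref{eq:lowhom}, for every $\eta$,
\begin{gather}
u_2^\top\Sigma(\eta)u_2\ge\tfrac34c_0\sigma^2,\label{eq:hop1}\\
u_4^\top(\Sigma(\eta)-\ania)u_4\ge c_0\,\E[\mathbf 1_E\langle x,\eta\rangle^2]\ge c_0\lambda_2\langle u_2,\eta\rangle^2 .\label{eq:hop2}
\end{gather}

\textbf{Proof of item 1.} We have $K\ge1/(\gamma\mu)\ge8$. By \eqref{eq:lsa} and \eqref{eq:hop1},
\[
\E\langle u_2,\eta_{k+1}\rangle^2\ge(1-\gamma\lambda_2)^2\,\E\langle u_2,\eta_k\rangle^2+\tfrac34c_0\sigma^2\gamma^2 .
\]
So \eqref{eq:window} gives $\lambda_2\E\langle u_2,\eta_k\rangle^2\ge c_0\sigma^2\gamma/8$ for $k\in\mathcal J$. The matrices $W_j$ are diagonal in the basis $(u_i)$, and $\Sigma(\eta)\pge\ania$. In the expression of $\V-\T(\ania)$ given by \eqref{eq:id}, we may thus keep only $k\in\mathcal J$ and the direction $u_4$. By \eqref{eq:hop2} and \eqref{eq:window},
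\[
\V-\T(\ania)\ge\frac14\cdot\frac1{25\mu}\cdot c_0\cdot\frac{c_0\sigma^2\gamma}8=\frac{c_0^2}{800}\,\frac{\sigma^2\gamma}\mu .
\]

\textbf{Proof of item 2.} The eigenvalues of $H$ lie in $[\mu,1]$. If $\gamma\mu K<1$, then \eqref{eq:Weig} gives $\Risk\ge\B/(2K)\ge\mu^2\|\eta_0\|^2/6$, a positive constant.

Otherwise, \eqref{eq:Weig} gives $\B\ge\|\eta_0\|^2/(3\gamma^2K)$. With item 1 and \eqref{eq:T}, there are $c_1,c_2>0$, independent of $\gamma$ and $K$, such that
\[
2K\Risk-\Tr(\ania H^{-1})\ge c_1s-\frac{c_2}{\gamma K},\qquad s=\gamma+\frac1{\gamma^2K}.
\]
Now $s\ge K^{-1/3}$, and $(\gamma K)^{-1}=K^{-1/3}\gamma^{1/3}(\gamma^2K)^{-2/3}\le K^{-1/3}s$. For large $K$, the right-hand side is thus at least $c_1K^{-1/3}/2$, uniformly in $\gamma$. \qed

\section{Technical results on federated learning}\label{app:fl}

Let $\Sigma_i(\eta)$ be the covariance of the compressed gradient of client $i$. By independence of the clients, $\Sigma=N^{-2}\sum_i\Sigma_i$. Moreover,
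\[
\frac1N\sum_i\|\eta\|_{H_i}^2=\|\eta\|_H^2,\qquad\frac1N\sum_i\|\eta\|_{H_i}\le\|\eta\|_H .
\]
So if every $\Sigma_i$ satisfies Assumption~\ref{as:smooth} relative to $H_i$ with common constants, then $\Sigma$ satisfies it with these constants divided by $N$.

\begin{proof}[Proof of Corollary~\ref{cor:cov}]
The observation above, Lemma~\ref{lem:gauss} and Theorem~\ref{th:smooth} extend Theorem~\ref{th:any}.

For Theorem~\ref{th:iso}, define $\cQ$ from the mixture distribution, which satisfies $\E[\|x\|^2xx^\top]\ple R^2H$. Summing \eqref{eq:isoSig} over clients shows that it holds for $\Sigma$ with $(\alpha/N,\beta/N)$ in place of $(\alpha,\beta)$. Then \eqref{eq:isostep} holds with $\cM/N$, and Appendix~\ref{app:iso} applies unchanged.

For Theorem~\ref{th:kurt}, let $X$ be the batch of a uniformly chosen client. Each of its rows follows the mixture, and the fourth-moment bound in that proof did not use independence of the rows. The same argument gives
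\[
N\Sigma(\eta)\ple N\ania+\tfrac32\kappa\|\eta\|_H^2S,\qquad N\ania\ple\sigma^2S/b,
\]
and we conclude as before. The lower bounds $\Sigma_i(\eta)\pge\Sigma_i(0)$ add up over clients.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:concept}]
Apply Appendix~\ref{app:gauss} to client $i$, with $\|\delta\|\le D$. Both $\hH$ and $H_i$ lie between $0$ and $R^2I$, so $\|\hH\|\le R^2$ and $\|\hH-H_i\|\le R^2$. By \eqref{eq:phibar}, $\bar\varphi\le\theta\cA$ almost surely. Hence $\E[\tau\bar\varphi]\le\frac12\theta\cM\|\eta\|_{H_i}^2$, and \eqref{eq:three} gives A2.2 with $\cL_1=\theta\sqrt{3\cA\cM}$ and $\cL_2=\frac32\theta\cM$.

Finally, $\varphi(e+v)\le2\varphi(e)+2(\omega+1)\|\hH\eta\|^2$. So \eqref{eq:Sig} gives $\Tr\Sigma_i(\eta)\le2\theta\cA+2\cM\|\eta\|_{H_i}^2$, which is A2.1. Dividing the constants by $N$ concludes.
\end{proof}

\end{document}
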